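# Local Procrustes Recovers the Manifold: A Sharp Converse Theorem and the Global Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldberg and Ritov (2009) proved that the true coordinates of a sample from an isometrically embedded domain have a small local Procrustes measure. We prove the converse. The measure bounds the global error of every embedding, with a sharp modulus and without convexity of the domain. For planar Lipschitz domains, and for random samples from $C^1$ domains of any dimension, the measure has a unique global minimizer up to rigid motion. This minimizer places every sample point within $O(r^2)$ of its true position, where $r$ is the neighborhood radius. We identify the leading error term and show that the minimizer is the solution of an explicit convex program.

**Keywords:** Manifold learning · Procrustes analysis · Geometric rigidity · Consistency · Local PCA

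## 1 Introduction

Many dimension-reduction methods look for a low-dimensional configuration in which each small neighborhood of the data keeps its shape. They rest on the premise that a locally accurate configuration is also globally accurate. This premise needs proof, since local errors may accumulate, and a sheet can be folded without disturbing most of its neighborhoods.

Goldberg and Ritov (2009) measure local accuracy by the average Procrustes statistic $R(X,Y)$ between the neighborhoods of the data $X$ and those of an embedding $Y$. Their main theorem states that the true coordinates $Z$ satisfy $R(X,Z)=O(r^4)$, for neighborhoods of radius $r$ with boundedly many points. They infer that the minimizer of $R$ ought to be near $Z$, but the theorem says nothing about embeddings other than $Z$.

The best recovery guarantees known to us concern other methods and require a convex domain. Arias-Castro et al. (2020) bound the errors of Isomap and maximum variance unfolding. Arias-Castro and Chau (2020) obtain a root-mean-square error of the order of the squared covering radius for a mesh variant of Isomap, and show that this is minimax in their model. For rigid alignment of patches, Chaudhury et al. (2015) and Kohli et al. (2023) prove stability with constants that depend on the given patch system. Arabadjis (2026) studies a related continuum functional. Nonlocal rigidity inequalities that allow reflections were obtained by Scott (2026) and Harutyunyan and Mikayelyan (2026). As Scott points out, his inequality does not survive when the interaction radius tends to zero, which is the regime of manifold learning.

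In this work we determine how well the Procrustes measure controls an embedding in that regime. We then show that its minimizer attains the quadratic rate at every sample point, on domains that need not be convex. We also compute the bias of the minimizer and give an algorithm that finds it.

Section 2 fixes the setting and Section 3 states the main results. The algorithm appears in Section 4, followed by examples in Section 5 and a discussion in Section 6. The proofs are collected in the Appendix.

## 2 Problem setting and definitions

Points are row vectors, a prime denotes transposition, and $|\cdot|$ is the Euclidean or Frobenius norm. Rigid motions include reflections.

Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded connected open set with Lipschitz boundary. Let $\phi$ be a $C^2$ map from a neighborhood of $\bar D$ into $\mathbb R^q$. We assume that $\phi$ is injective on $\bar D$ and *isometric*, that is, its partial derivatives satisfy $\langle\phi_a,\phi_b\rangle=\delta_{ab}$ on $D$.

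We observe $x_i=\phi(z_i)$, with $z_1,\dots,z_n\in\bar D$. The neighborhood of $x_i$ has index set $\mathcal N_i$, of size $k_i$. The corresponding rows of $X$ and of an embedding $Y\in\mathbb R^{n\times d}$ form $X_i$ and $Y_i$. With $H$ the centering matrix, put
$$G(X_i,Y_i)=\min_{A'A=I}|H(X_i-Y_iA')|^2,\qquad R=\frac1n\sum_iG(X_i,Y_i),\qquad R_N=\frac1n\sum_i\frac{G(X_i,Y_i)}{|HX_i|^2}.$$

Throughout, $\mathcal R(Y)$ denotes either $R_N(X,Y)$ or $R(X,Y)/(nr^{d+2})$. All results hold for both. Replacing $G(X_i,Y_i)$ by the residual sum of squares of the $d$-dimensional PCA of $X_i$ gives a computable lower bound $\mathcal L\le\min\mathcal R$. The errors of $Y$ are
$$\mathrm{err}_2(Y)^2=\min_g\frac1n\sum_i|g(y_i)-z_i|^2,\qquad \mathrm{err}_\infty(Y)=\min_g\max_i|g(y_i)-z_i|,$$
where $g$ ranges over rigid motions.

A converse theorem requires the neighborhoods to overlap, since otherwise parts of $Y$ can move freely. Fix $\beta\le1/4$ such that $D\cap B(z,t/4)$ contains a ball of radius $\beta t$ for all $z\in\bar D$ and $t\le1$. Put $\delta=\beta/(8d)$. The sample is **admissible** at scale $r$, with constant $\kappa$, if

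* $|z_j-z_i|\le r\ \Rightarrow\ j\in\mathcal N_i\ \Rightarrow\ |z_j-z_i|\le\kappa r$;
* every ball $B(z,\delta r)$, $z\in\bar D$, contains between $nr^d/\kappa$ and $\kappa nr^d$ of the $z_j$.

For example, a quasi-uniform net with ball neighborhoods is admissible when $r$ is a large constant multiple of its covering radius.

Let $p$ and $\varrho$ be positive continuous functions on $\bar D$. An admissible sample is **$\eta$-regular** if

* $D$ has a measurable partition into cells $V_i\subset B(z_i,\eta r)$ with $\big|n\,p(z_i)|V_i|-1\big|\le\eta$;
* whenever $\operatorname{dist}(z_i,\partial D)>\kappa r$, we have $|z_j-z_i|\le(\varrho(z_i)-\eta)r\Rightarrow j\in\mathcal N_i\Rightarrow|z_j-z_i|\le(\varrho(z_i)+\eta)r$.

**Lemma 1.** *Let the $z_i$ be independent with density $p$, and compute the neighborhoods from $X$. For $\varepsilon$-balls put $r=\varepsilon/2$ and $\varrho=2$. For $K$ nearest neighbors define $r,\varrho$ by $np|B_1|(r\varrho)^d=K$ and $\min\varrho=2$, where $B_1$ is the unit ball. There is $\kappa=\kappa(D,p)$ such that, for every $\eta>0$, the sample is admissible and $\eta$-regular with probability at least $1-n^{-2}$, provided $r\le1/C_\eta$ and $nr^d\ge C_\eta\log n$.*

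The proof is in Appendix A.6.

Positive constants $c,C$ depend only on $D,\phi,\kappa$, and on $p,\varrho$ when regularity is assumed. We always take $r$ to be smaller than such a constant.

## 3 Faithful embeddings are globally accurate

We ask two questions. What does the measure reveal about an arbitrary embedding, and how accurate is its minimizer? The first is answered by the modulus
$$m_r(t)=t+\min(1,t/r)^{\frac{d+2}{d-1}},$$
whose two terms correspond to stretching and folding.

**Theorem 1.** *Let the sample be admissible.*

*(a) $\mathcal R(Z)\le\mathcal L+Cr^4$.*

*(b) Every $Y\in\mathbb R^{n\times d}$ satisfies*
$$\mathrm{err}_2(Y)^2\le C\,m_r\big(\mathcal R(Y)-\mathcal L+r^4\big).$$

*(c) If $D=(0,1)^d$, then for every $t\in[r^4,1]$ some $Y$ has $\mathcal R(Y)-\mathcal L\le Ct$ and $\mathrm{err}_2(Y)^2\ge c\,m_r(t)$.*

The proof is in Appendix A.2.

In this normalization the theorem of Goldberg and Ritov reads $\mathcal R(Z)=O(r^2)$. Part (a) improves the resulting bound on $\mathcal R(Z)-\min\mathcal R$ by a factor $r^2$. Parts (b) and (c) give the converse and its sharpness.

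**Corollary 1.** *Let the sample be admissible. Every $Y$ with $\mathcal R(Y)\le\mathcal R(Z)+O(r^4)$, and in particular every minimizer, has*
$$\mathrm{err}_2(Y)=O(r^2)\ \text{ if } d\le10,\qquad \mathrm{err}_2(Y)=O\big(r^{\frac{3(d+2)}{2(d-1)}}\big)\ \text{ if } d\ge11.$$
*On the cube, neither exponent can be improved for this class of embeddings.*

Thus in high dimension a nearly optimal score does not ensure quadratic accuracy. The exact minimizer behaves better.

**Theorem 2.** *There is a constant $\eta_0>0$ with the following property. Let the sample be admissible, and assume that either*

*(i) $d=2$, or*

*(ii) $\partial D$ is $C^1$ and the sample is $\eta_0$-regular.*

*Then $\mathcal R$ has a global minimizer $Y^*$, unique up to rigid motion, and*
$$\mathrm{err}_\infty(Y^*)\le Cr^2.$$

The proof is in Appendix A.3. Together with Lemma 1 it yields the following.

**Corollary 2.** *Let $d=2$ or let $\partial D$ be $C^1$. For a random sample as in Lemma 1, with $C\log n\le K\le n/C$ nearest neighbors, $\mathrm{err}_\infty(Y^*)\le C(K/n)^{2/d}$ with probability at least $1-n^{-2}$.*

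We next identify the error. Define the curvature matrix $\mathcal K_{ab}=\sum_c\langle\phi_{ac},\phi_{bc}\rangle$. Let $\omega=p/d$ for $R_N$, and $\omega=|B_1|p^2\varrho^{d+2}/(d+2)$ for $R$. Let $u_0\in H^1(D;\mathbb R^d)$ minimize
$$\int_D\omega\,\Big|\operatorname{sym}\nabla u+\frac{\varrho^2}{2(d+4)}\mathcal K\Big|^2 .\tag{1}$$
By Korn's inequality, $u_0$ exists and is unique up to adding $zW+b$ with $W$ skew-symmetric.

**Theorem 3.** *Let $d=2$ or let $\partial D$ be $C^1$. Consider $\eta$-regular samples with $r\to0$, $\eta\to0$ and $\kappa,p,\varrho$ fixed. Then $u_0$ is continuous on $\bar D$ and, after a rigid motion of $Y^*$,*
$$\max_i|y_i^*-z_i-r^2u_0(z_i)|=o(r^2).$$
*Unless $\phi$ is affine on $D$, $\liminf \mathrm{err}_2(Y^*)/r^2>0$.*

The proof is in Appendix A.4. For such samples, the rate in Theorem 2 is therefore exact for every curved embedding.

## 4 Algorithm

The function $\mathcal R$ is not convex, and Goldberg and Ritov minimize it heuristically, by greedy alignment or simulated annealing. We use a greedy pass in their spirit to locate a region where $\mathcal R$ is convex.

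For an array $u$ with $n$ rows, let $\bar u_i$ be its mean over $\mathcal N_i$. Let $\nabla_iu$ be the matrix with rows $(u_j-\bar u_i)/(r\sqrt{k_i})$, $j\in\mathcal N_i$.

1. **Local PCA.** Compute the $k_i\times d$ matrix $P_i$ of leading principal component scores of $\nabla_iX$.
2. **Alignment.** Join $i$ and $l$ if $|x_i-x_l|\le r/3$, and take a breadth-first tree rooted at $1$. Set $\hat T_1=P_1$. For a child $l$ of $i$, set $\hat T_l=P_lO$, where $O\in O(d)$ is the Procrustes matrix that aligns $\sqrt{k_l}P_l$ with $\sqrt{k_i}\hat T_i$ on the rows $\mathcal N_i\cap\mathcal N_l$, allowing translation.
3. **Embedding.** Minimize $\mathcal R(Y)$ subject to
$$\sum_iy_i=0,\qquad \sum_i\hat T_i'\nabla_iY\ \text{ symmetric},\qquad |\nabla_iY-\hat T_i|\le\sqrt r\ \text{ for all }i.$$

**Theorem 4.** *For an admissible sample, the feasible set in step 3 is nonempty, compact and convex, and $\mathcal R$ is strictly convex on it. The output has $\mathrm{err}_2\le Cr^2$ in every dimension. Under the assumptions of Theorem 2, it is a global minimizer of $\mathcal R$ over all of $\mathbb R^{n\times d}$.*

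The proof is in Appendix A.5.

## 5 Examples

**Swiss roll.** Let $\phi(s,t)=(\gamma(s),t)$, where $\gamma$ is a simple unit-speed planar curve. The domain may have corners and holes. With $\varepsilon$-ball neighborhoods, the integrand in (1) can be made to vanish. If $\varepsilon\to0$ and $n\varepsilon^2/\log n\to\infty$, then almost surely, up to rigid motion and uniformly in $i$,
$$y_i^*=\Big(s_i-\frac{\varepsilon^2}{12}\int_0^{s_i}|\ddot\gamma|^2,\ t_i\Big)+o(\varepsilon^2).$$
The leading bias shortens the roll and does not depend on the sampling density.

**Folded cube.** Reflect a corner of size $\ell\gg r$ into the cube. Only a fraction $O(r\ell^{d-1})$ of the neighborhoods meet the crease, while the squared error has order $\ell^{d+2}$. This produces the second term of $m_r$, and with it the threshold $d=10$ in Corollary 1.

## 6 Discussion

The results suggest reporting the excess $\mathcal R(Y)-\mathcal L$ when embeddings are compared. It is computable from the data, and it bounds the global error of the output of any algorithm, up to a constant depending on the geometry and the sampling.

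Some questions remain open. For $d\ge3$ and general admissible samples on Lipschitz domains, we prove the mean-square bounds of Theorems 1 and 4, but not uniqueness or the uniform bound. Noisy data and the conformal version of the measure are not treated.

## Appendix A: Proofs

We use two results on bounded connected Lipschitz domains. The rigidity theorem of Friesecke et al. (2002) states that, for $v\in H^1(D;\mathbb R^d)$,
$$\min_{Q\in SO(d)}\|\nabla v-Q\|_{L^2}\le C\|\operatorname{dist}(\nabla v,SO(d))\|_{L^2}.\tag{2}$$
The Korn–Sobolev inequality states that, with $\nu=2d/(d+2)$,
$$\min_{W,b}\|u-zW-b\|_{L^2}\le C\|\operatorname{sym}\nabla u\|_{L^\nu}.\tag{3}$$
For the endpoint $\nu=1$ see Temam (1985) and Babadjian (2015). Throughout, $W$ is skew-symmetric, $Q$ is orthogonal, and $(\nabla v)_{ab}=\partial_av_b$. We also use the Poincaré and Sobolev inequalities, Morrey's Dirichlet growth theorem, and regularity for linear elasticity with constant coefficients.

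### A.1 Notation and local estimates

For $z\in\bar D$ let $S(z)=\{j:|z_j-z|\le r/2\}$, and write $\operatorname{av}_{S(z)}$ for the average over this set. Admissibility gives $|S(z)|\asymp k_i\asymp nr^d$, and $S(z)\subset\mathcal N_i$ for $i\in S(z)$. For numbers $t_i\ge0$ it also gives
$$\int_D\operatorname{av}_{S(z)}t_i\,dz\asymp\frac1n\sum_it_i.\tag{4}$$

Every affine map $h$ satisfies
$$|h(z)|^2+r^2|\nabla h|^2\le C\operatorname{av}_{S(z)}|h(z_j)|^2.\tag{5}$$
To see this, take $B(o,\beta r)\subset D\cap B(z,r/4)$. Consider the $d+1$ balls of radius $\delta r$ centered at $o$ and at its translates by $\beta r/2$ along the axes. Any choice of one sample point from each ball is a simplex whose edge matrix has least singular value at least $\beta r/4$. Bound $h$ by its values at the vertices and average over all choices.

Let $\psi_j(z)$ be proportional to $(r/2-|z-z_j|)_+$, with $\sum_j\psi_j=1$. Then $\psi_j+r|\nabla\psi_j|\le C/(nr^d)$. The interpolant $\tilde u=\sum_j\psi_ju_j$ of an array $u$ therefore satisfies, for $i\in S(z)$,
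$$|\tilde u(z)-\bar u_i|^2+r^2|\nabla\tilde u(z)|^2+\operatorname{av}_{S(z)}|u_j-\tilde u(z)|^2\le Cr^2|\nabla_iu|^2.\tag{6}$$

Put $T_i=\nabla_iZ$, $\Sigma_i=T_i'T_i$ and $M_i=\nabla_iX(\nabla_iX)'$. By (5), $cI\preceq\Sigma_i\preceq CI$. For $k_i\times d$ matrices $F$ define
$$G_i(F)=\min_{A'A=I}|\nabla_iX-FA'|^2=\operatorname{tr}M_i+|F|^2-2\operatorname{tr}(F'M_iF)^{1/2},\qquad G_i^0(F)=\min_Q|F-T_iQ|^2.\tag{7}$$
Let $L_i=|\nabla_iX|^2-|P_i|^2$. Let $\Pi_i$ be the orthogonal projection onto the complement of $\{T_iW\}$. Dots on $G_i$ and $G_i^0$ denote gradients and Hessians.

**Lemma 2.**

*(a) The entries of $M_i-T_iT_i'$ are $O(r^2/k_i)$, and $\min_Q|P_i-T_iQ|\le Cr^2$.*

*(b) For all $F$, $\ \frac14G_i^0(F)-Cr^4\le G_i(F)-L_i\le2G_i^0(F)+Cr^4$.*

*(c) There is $c_0>0$ such that $G_i$ and $G_i^0$ are smooth within distance $2c_0$ of $T_i$, where*
$$\|\ddot G_i(F)-\ddot G_i^0(F_0)\|\le C(r^2+|F-F_0|).$$
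*Moreover $|\dot G_i(T_i)|\le Cr^2$, $\dot G_i^0(T_i)=0$ and $\ddot G_i^0(T_i)=2\Pi_i$.*

*Proof.* We drop the index $i$.

(a) Differentiating the isometry relation gives $\langle\phi_a,\phi_{bc}\rangle=0$. Join $z,\zeta\in\bar D$ by a unit-speed path $\gamma$ in $\bar D$ of length at most $C|z-\zeta|$. The $t$-derivative of $\langle\phi_a(\gamma(s)),\phi_b(\gamma(t))\rangle$ is $O(|s-t|)$, so this product equals $\delta_{ab}+O(|s-t|^2)$. Integrating against $\dot\gamma_a(s)\dot\gamma_b(t)$ yields
$$|\phi(z)-\phi(\zeta)|^2=|z-\zeta|^2+O(|z-\zeta|^4).\tag{8}$$
The first claim follows from
$$M-TT'=-\frac1{2kr^2}H\big(|x_j-x_l|^2-|z_j-z_l|^2\big)_{j,l}H.\tag{9}$$

Rotate $\mathbb R^q$ so that $\nabla X=(P,N)$ with $P'N=0$. Since $PP'$ is a best rank-$d$ approximation of $M$, we have $|NN'|\le Cr^2$ and $|PP'-TT'|\le Cr^2$.

The remaining step is a known perturbation bound (cf. Arias-Castro et al., 2020). Rotate $P$ so that $T'P$ is symmetric positive semidefinite. Then $(P+T)'(P-T)$ is symmetric and $(P+T)'(P+T)\succeq\Sigma$. Hence
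$$2|PP'-TT'|^2=|(P+T)(P-T)'|^2+|(P+T)'(P-T)|^2\ge c|P-T|^2.$$

(b) Choose $Q$ to minimize $\Delta=|F-PQ|$. Clearly $G(F)-L\le\Delta^2$. For the lower bound, split $A'=(A_1',A_2')$ according to $(P,N)$, and put $m=|(P,0)-FA'|$. Then $m\ge\Delta$, because $A_1$ is a contraction. Also
$$c|A_2|\le|PQA_2'|\le|FA_2'|+\Delta\le2m.$$
Using $P'N=0$ and $\|N\|_{\rm op}\le Cr$, we get
$$|\nabla X-FA'|^2-L=m^2-2\langle NA_2,F-PQ\rangle\ge(1-Cr)m^2\ge\Delta^2/2.$$
By (a), $\Delta$ differs from $G^0(F)^{1/2}$ by at most $Cr^2$.

(c) The formula for $G$ in (7) becomes $G^0$ when $M$ is replaced by $TT'$. Near $(F,M)=(T,TT')$, the $d\times d$ matrix $F'MF$ is uniformly positive definite. Hence $\operatorname{tr}(F'MF)^{1/2}$ has derivatives up to order three in $(F,M)$ that are bounded independently of $k$. Now use $|M-TT'|\le Cr^2$. The identities for $G^0$ hold because it is the squared distance to the manifold $\{TQ\}$. ∎

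Set $w_i=k_i/(nr^d)$ for $R$ and $w_i=1/\operatorname{tr}M_i$ for $R_N$. Then $w_i\asymp1$, and
$$\mathcal R(Y)=\frac1n\sum_iw_iG_i(\nabla_iY),\qquad \mathcal L=\frac1n\sum_iw_iL_i.$$
Define $E(Y)=\frac1n\sum_iw_iG_i^0(\nabla_iY)$.

For families of matrices, put $\langle f,h\rangle_n=\frac1n\sum_iw_i\langle f_i,h_i\rangle$, $\|f\|^2=\langle f,f\rangle_n$ and $\|f\|_\infty=\max_i|f_i|$. For an array $u$, write $\nabla u=(\nabla_iu)_i$, and let $T=\nabla Z$. From (4), (6) and the Poincaré inequality,
$$\frac1n\sum_j|u_j|^2\le C\|\nabla u\|^2\qquad\text{if }\sum_ju_j=0.\tag{10}$$

### A.2 Proof of Theorem 1

We glue the local rigid motions into one map, and bound the region where its orientation is reversed.

**Lemma 3.** *Let $E=E(Y)$ and $\mu=\min(1,E/r)^{d/(d-1)}$. Then*
$$\min_Q\|\nabla Y-TQ\|^2\le C(E+\mu)\le CE/r,\qquad \mathrm{err}_2(Y)^2\le C\,m_r(E).$$

*Proof. Gluing.* Choose $Q_i$ to minimize $e_i=|\nabla_iY-T_iQ_i|$, and let $g_i(z)=\bar y_i+(z-\bar z_i)Q_i$. The mean of $|y_j-g_i(z_j)|^2$ over $\mathcal N_i$ is $r^2e_i^2$. So (5) gives, for $i,l\in S(z)$,
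$$|g_i(z)-g_l(z)|+r|Q_i-Q_l|\le Cr(e_i+e_l).\tag{11}$$
Put $v=\sum_l\psi_lg_l$ and $e(z)^2=\operatorname{av}_{S(z)}e_l^2$. Then $\int_De^2\le CE$ by (4). Since $\sum_l\nabla\psi_l=0$, for $i\in S(z)$ we have
$$|v(z)-g_i(z)|+r|\nabla v(z)-Q_i|\le Cr(e_i+e(z)).\tag{12}$$

*Orientation.* Let $\sigma_i=\mathbf 1\{\det Q_i=-1\}$ and $\sigma=\sum_l\psi_l\sigma_l$. Orthogonal matrices of opposite determinant are at distance at least $2$. Hence (11) gives $|\sigma_i-\sigma_l|\le C(e_i^2+e_l^2)$, and so $|\nabla\sigma|\le Ce^2/r$.

After reflecting $Y$ if necessary, $\sigma\le1/2$ on at least half of $D$. The $W^{1,1}$ Sobolev–Poincaré inequality for $(\sigma-1/2)_+$ then gives $|\{\sigma>3/4\}|\le C\mu$.

Where $\sigma(z)\le3/4$, at least a fixed fraction of the $i\in S(z)$ have $\det Q_i=1$, and one of these has $e_i\le Ce(z)$. By (12), $\operatorname{dist}(\nabla v,SO(d))\le Ce$ there. Elsewhere this distance is at most $C(e+1)$. By (2), after rotating $Y$,
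$$\|\nabla v-I\|_{L^2}^2\le C(E+\mu).\tag{13}$$
Now (12) and (4) give $\frac1n\sum_i|Q_i-I|^2\le C(E+\mu)$, which proves the first claim.

*Positions.* We claim that some rigid motion $g$ satisfies
$$\|v-g\|_{L^2}\le C(\sqrt E+\mu^{1/\nu}),\qquad|\nabla g-I|^2\le C(E+\mu).\tag{14}$$
For $E\ge1$ this follows from (13) and the Poincaré inequality. Let $E\le1$ and $u=v-z$. The identity $\operatorname{sym}(Q-I)=-\frac12(Q-I)'(Q-I)$, applied to the rotation nearest to $\nabla v$, gives
$$|\operatorname{sym}\nabla u|\le\operatorname{dist}(\nabla v,SO(d))+C\min(1,|\nabla u|^2).$$
As $1\le\nu<2$, the bounds above yield
$$\|\operatorname{sym}\nabla u\|_{L^\nu}\le C\big(\sqrt E+\mu^{1/\nu}+(E+\mu)^{1/\nu}\big)\le C(\sqrt E+\mu^{1/\nu}).$$
Take $W,b$ from (3). Comparison with (13) through the Poincaré inequality gives $|W|^2\le C(E+\mu)$. Thus $|\exp W-I-W|\le C(\sqrt E+\mu^{1/\nu})$, and $g(z)=z\exp W+b$ satisfies (14).

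Finally, for $i,j\in S(z)$,
$$|y_j-g(z_j)|\le|y_j-g_i(z_j)|+|g_i(z)-v(z)|+|v(z)-g(z)|+r|Q_i-\nabla g|.$$
Square, average over $i$ and $j$, and integrate over $z$. This gives $\mathrm{err}_2^2\le C(E+\mu^{2/\nu}+r^2\mu)$. Here $r^2\mu\le E$ and $E+\mu^{2/\nu}=m_r(E)$. ∎

Lemma 2(b) gives
$$\tfrac14E(Y)-Cr^4\le\mathcal R(Y)-\mathcal L\le2E(Y)+Cr^4.$$
Part (a) follows from $E(Z)=0$, and part (b) from Lemma 3.

For (c), the dilation $(1+\sqrt t)Z$ has $E\le Ct$ and $\mathrm{err}_2^2\ge ct$. Put $\ell=\frac12\min(1,t/r)^{1/(d-1)}$. If $\ell\le Cr$, then $\ell^{d+2}\le Ct$ and the dilation suffices.

Otherwise, reflect the points whose coordinate sum is less than $\ell$ in the hyperplane where that sum equals $\ell$. Only neighborhoods meeting both sides contribute to $E$. They form a fraction $O(r\ell^{d-1})$, and each contributes $O(1)$ because folding is $1$-Lipschitz. Hence $E\le Ct$.

If a rigid motion matches this embedding to $Z$ with root-mean-square error $\tau$, the unfolded part forces it to be within $C\tau$ of the identity on the cube. A fraction at least $c\ell^d$ of the points was moved by at least $c\ell$. So either $\tau\ge c\ell$ or $\tau^2\ge c\ell^{d+2}$. The worse of the two embeddings proves (c). ∎

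### A.3 Proof of Theorem 2

We construct an equilibrium whose strain is uniformly much smaller than $r$, and then use Lemma 3 to compare it with all other embeddings. This strategy has precedents in elasticity (Zhang, 1991; see also Spector and Spector, 2019). The linear estimates use the hole-filling argument of Widman (1971) and the compactness method of Avellaneda and Lin (1987).

Define
$$a(u,v)=\langle\Pi\nabla u,\nabla v\rangle_n,\qquad\Gamma(u)=\frac1n\sum_iw_iT_i'\nabla_iu,\qquad \mathcal V=\Big\{u:\sum_ju_j=0,\ \Gamma(u)\text{ symmetric}\Big\}.$$
Symmetry of $\Gamma(u)$ means that $\nabla u$ is orthogonal to every $TW$. So every array is the sum of an element of $\mathcal V$ and an array $ZW+b$.

The matrix $Q=I$ minimizes $\|\nabla Y-TQ\|$ exactly when $\Gamma(Y)$ is symmetric positive semidefinite. This holds for $Y=Z+u$ if $u\in\mathcal V$ and $\|\nabla u\|\le c$. Apply Lemma 3 to $Z+tu$ and let $t\to0$. Since $\mu=o(t^2)$, we obtain
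$$\|\nabla u\|^2\le Ca(u,u)\ \ (u\in\mathcal V),\qquad \min_W\|\nabla u-TW\|^2\le Ca(u,u)\ \ (\text{all }u).\tag{15}$$
The first inequality also holds for arrays supported in a ball of small fixed radius. Indeed, $\nabla_iu=0$ for at least half the indices, so the minimizing $W$ has $|W|^2\le Ca(u,u)$.

For $o\in\bar D$ put
$$\Phi(v;o,\rho)=\frac1n\sum_{z_i\in B(o,\rho)}w_i|\nabla_iv|^2.$$

**Lemma 4.** *Let the sample be $\eta$-regular. Let $\Psi$ be a $d\times d$ matrix field supported in $B(o,\rho)$, with $|\Psi|\le1$ and Lipschitz constant at most $1/\rho$. As $\eta,\rho,r/\rho\to0$, uniformly in $o,\Psi,v$,*
$$\frac1n\sum_iw_i\langle\nabla_iv,\Pi_i(T_i\Psi(z_i))\rangle=\int_D\omega\,\langle\nabla\tilde v,\operatorname{sym}\Psi\rangle+o(1)\,\rho^{d/2}\,\Phi(v;o,2\rho)^{1/2}.$$

*Proof.* Call errors of the stated size negligible. Let $t=\sqrt{r\rho}$. The part of $D\cap B(o,\rho)$ within $2t$ of $\partial D$ has volume and sample fraction $O(t\rho^{d-1})$. By Cauchy–Schwarz and (6), we may cut $\Psi$ off there at negligible cost. So assume that $\Psi$ is supported in $D$ at distance at least $t$ from $\partial D$, with Lipschitz constant $C/t$.

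Let $h=r(\min_{\bar D\cap B(o,2\rho)}\varrho-3\eta)$. For the relevant indices $i$ and for $z\in V_i$, the set $\bigcup_{j\in\mathcal N_i}V_j$ contains $B(z,h)$ and lies in $B(z,h+o(r))$. Its cells have equal volume up to a factor $1+o(1)$. With $\lambda=\varrho(o)^2/(d+2)$, it follows that
$$\Sigma_i=\lambda I+o(1),\qquad p(z_i)w_i\lambda=\omega(o)+o(1),\qquad\Pi_i(T_i\Psi)=T_i\operatorname{sym}\Psi+o(1).\tag{16}$$

Let $\hat v=v_j$ on $V_j$, and let $\Theta$ be the probability density proportional to $(h^2-|\zeta|^2)_+$. The same inclusions and Cauchy–Schwarz give
$$T_i'\nabla_iv=\frac1{r^2|B(z,h)|}\int_{B(z,h)}(\zeta-z)'(\hat v(\zeta)-\bar v_i)\,d\zeta+o(1)|\nabla_iv|=\lambda\nabla(\hat v*\Theta)(z)+o(1)|\nabla_iv|.$$
So the sum in the lemma equals $\omega(o)\int\langle\nabla(\hat v*\Theta),\operatorname{sym}\Psi\rangle$, up to a negligible error.

On $V_i$, both $\hat v*\Theta$ and $\tilde v$ are within $Cr|\nabla_iv|$ of $\bar v_i$. After integration by parts, replacing one by the other costs $C(r/t)\rho^{d/2}\Phi^{1/2}$, which is negligible. So is replacing $\omega(o)$ by $\omega$. ∎

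Call $v$ *harmonic* in a ball if $a(v,\varphi)=0$ for all arrays $\varphi$ supported in that ball.

**Lemma 5.** *Under the assumptions of Theorem 2, there are constants $\theta\in(0,1)$, $\gamma\in(d-2,d)$ and $\Lambda$ such that*
$$\Phi(v;o,\theta\rho)\le\theta^\gamma\,\Phi(v;o,\rho)$$
*whenever $\Lambda r\le\rho\le1/\Lambda$ and $v$ is harmonic in $B(o,\rho)$.*

*Proof.* Write $\Phi(t)=\Phi(v;o,t)$ and $A_t=D\cap(B(o,4t)\setminus B(o,t))$, where $4\kappa r\le t\le\rho/4$. Let $\chi$ be a $(1/t)$-Lipschitz cutoff equal to $1$ on $B(o,2t)$ and to $0$ outside $B(o,3t)$. For fixed $i$, put $\xi=\chi-\chi(z_i)$. Expanding gives
$$|\Pi_i\nabla_i(\chi v)|^2-\langle\Pi_i\nabla_iv,\nabla_i(\chi^2v)\rangle=|\Pi_i\nabla_i(\xi v)|^2-\langle\Pi_i\nabla_iv,\nabla_i(\xi^2v)\rangle.$$
The right side is at most $Ct^{-2}(|\bar v_i|^2+r^2|\nabla_iv|^2)$, and it vanishes if $\chi$ is constant on the neighborhood.

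Sum over $i$, with $v-b$ in place of $v$ for any constant $b$. Harmonicity, the local form of (15), and (6) give
$$\Phi(t)\le Ct^{-2}\int_{A_t}|\tilde v-b|^2+C(r/t)^2\big(\Phi(4t)-\Phi(t)\big).\tag{17}$$

*Case (i).* A bi-Lipschitz chart takes $D$ locally to a plane or half-plane. An annulus centered in the closed half-plane meets it in a connected set. This set is covered by a bounded chain of overlapping discs that stay in a comparable annulus. The Poincaré inequality along this chain and (6) give, for a constant $\Lambda_1\ge4$,
$$\min_b\int_{A_t}|\tilde v-b|^2\le Ct^2\big(\Phi(\Lambda_1t)-\Phi(t/\Lambda_1)\big).$$
By (17), $\Phi(t/\Lambda_1)\le\frac C{C+1}\Phi(\Lambda_1t)$. Take $t=\rho/\Lambda_1$, $\theta=\Lambda_1^{-2}$ and $\gamma>0$ small.

*Case (ii).* Take $\gamma=d-1$ and fix $\theta\le1/16$. If no $\eta_0,\Lambda$ work, there are counterexamples with $\eta,\rho,r/\rho\to0$. Normalize them by $\Phi(\rho)=\rho^d$.

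Along a subsequence, the domains $(D-o)/\rho$ converge locally, with boundaries converging in $C^1$, to a set $\Omega$. This set is $\mathbb R^d$ or a half-space, and $0\in\bar\Omega$. By (6), the functions $V(\zeta)=\tilde v(o+\rho\zeta)/\rho$ have Dirichlet integral at most $C$ on the rescaled domains within $B(0,3/4)$. Extend them to $B(0,1/2)$ by reflection across the boundary graph, and subtract their means. A subsequence converges weakly in $H^1$ and strongly in $L^2$ to some $V_\infty$.

For $\varphi\in C_c^\infty(B(0,1/2);\mathbb R^d)$, the array $\rho\varphi((z_j-o)/\rho)$ has $i$th gradient $T_i\nabla\varphi((z_i-o)/\rho)+O(r/\rho)$. Harmonicity and Lemma 4 give
$$\int_\Omega\langle\operatorname{sym}\nabla V_\infty,\operatorname{sym}\nabla\varphi\rangle=0.$$
This is the system of linear elasticity with constant coefficients and a flat traction-free boundary. Its interior and boundary estimates give $|\nabla V_\infty|\le C$ on $\Omega\cap B(0,1/4)$.

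Use (17) with $t=\theta\rho$ and $b$ corresponding to $V_\infty(0)$. Strong $L^2$ convergence gives $\limsup\rho^{-d}\Phi(\theta\rho)\le C_*\theta^d$, with $C_*$ independent of $\theta$. This is a contradiction if $\theta<1/C_*$. ∎

Put $\alpha=(d-\gamma)/2\in(0,1)$.

**Lemma 6.** *Under the assumptions of Theorem 2, for every family $f$ there is a unique $u=\mathcal Sf\in\mathcal V$ with $a(u,v)=\langle f,\nabla v\rangle_n$ for all $v\in\mathcal V$. It satisfies*
$$\|\nabla u\|+\|\tilde u\|_{C^{1-\alpha}(\bar D)}+r^\alpha\|\nabla u\|_\infty\le C\|f\|_\infty.$$

*Proof.* Let $\|f\|_\infty=1$. Existence, uniqueness and $\|\nabla u\|\le C$ follow from (15). Subtract from $f$ its projection on $\{TW\}$. This leaves $u$ unchanged, keeps $\|f\|_\infty\le C$, and makes the equation valid for all arrays $v$.

Let $\Lambda r\le\rho\le1/\Lambda$. Solve the same equation among arrays supported in $B(o,\rho)$. By the local form of (15), the solution $u^\circ$ has $\|\nabla u^\circ\|\le C\rho^{d/2}$. The difference $u-u^\circ$ is harmonic in the ball, so
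$$\Phi(u;o,\theta\rho)^{1/2}\le\theta^{\gamma/2}\Phi(u;o,\rho)^{1/2}+C\rho^{d/2}.$$
Since $\gamma<d$, iteration gives $\Phi(u;o,\rho)\le C\rho^{d-2\alpha}$ for all $\rho\ge r$.

Averaging (6) over $i\in S(z)$ now gives
$$|\nabla\tilde u|\le Cr^{-\alpha},\qquad\operatorname{av}_{S(z)}|u_j-\tilde u(z)|^2\le Cr^{2-2\alpha},\qquad\int_{D\cap B(o,\rho)}|\nabla\tilde u|^2\le C\rho^{d-2\alpha}\quad(\rho>0).$$
Morrey's theorem and (10) give the Hölder bound. Finally, cover $\mathcal N_i$ by boundedly many sets $S(z)$ with $|z-z_i|\le\kappa r$. The mean of $|u_j-\tilde u(z_i)|^2$ over $\mathcal N_i$ is then at most $Cr^{2-2\alpha}$, so $|\nabla_iu|\le Cr^{-\alpha}$. ∎

We now prove the theorem in three steps.

*An equilibrium.* Write $\frac12\dot G_i(T_i+U)=\Pi_iU-f_i(U)$. By Lemma 2(c), for $|U|\le c_0$,
$$|f_i(0)|\le Cr^2,\qquad|f_i(U)-f_i(0)|\le C(r^2|U|+|U|^2).\tag{18}$$
Let $s=C_1r^{2-\alpha}$. Since $\alpha<1$, we have $s=o(r)$. For $C_1$ large and $r$ small, Lemma 6 shows that $u\mapsto\mathcal Sf(\nabla u)$ maps the compact convex set $\{u\in\mathcal V:\|\nabla u\|_\infty\le s\}$ into itself. Brouwer's theorem gives a fixed point $u$. Then $Y^*=Z+u$ is a critical point of $\mathcal R$ on $Z+\mathcal V$, and
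$$\|\nabla u\|+\|\tilde u\|_{C^{1-\alpha}}\le Cr^2,\qquad\|\nabla u\|_\infty\le s.\tag{19}$$

*Global minimality.* Put $F_i=\nabla_iY^*$. For every $U$,
$$G_i(F_i+U)-G_i(F_i)-\langle\dot G_i(F_i),U\rangle\ge\tfrac18G_i^0(T_i+U)-Cs|U|^2.\tag{20}$$
For $|U|\le c_0$, Taylor's formula with integral remainder and Lemma 2(c) show that the left side is $G_i^0(T_i+U)+O(s|U|^2)$. For $|U|>c_0$, Lemma 2 gives
$$G_i(F_i+U)-L_i\ge\tfrac18G_i^0(T_i+U)-Cs^2,\qquad G_i(F_i)-L_i\le Cs^2,\qquad|\dot G_i(F_i)|\le Cs,$$
and these imply (20).

Let $Y$ be arbitrary. Move it rigidly so that $\sum y_j=\sum z_j$ and $Q=I$ minimizes $\|\nabla Y-TQ\|$. Then $h=Y-Y^*\in\mathcal V$. We claim that
$$\min_Q\|\nabla(Z+h)-TQ\|\ge\tfrac12\|\nabla h\|.$$
If $\|\nabla h\|\le c$, then $Q=I$ is optimal here too. Otherwise the left side is at least $\|\nabla Y-T\|-Cs\ge\|\nabla h\|-2Cs$, which suffices.

Lemma 3 therefore gives $E(Z+h)\ge cr\|\nabla h\|^2$. Sum (20) with $U=\nabla_ih$. The linear term vanishes, leaving
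$$\mathcal R(Y)-\mathcal R(Y^*)\ge(cr-Cs)\|\nabla h\|^2.$$
Since $s=o(r)$, $Y^*$ is a global minimizer. By (10), it is the only one up to rigid motion.

*Individual points.* We have $\frac12\dot G_i(F_i)=F_i-M_iF_i(F_i'M_iF_i)^{-1/2}$, a matrix with centered columns. The rows of $M_i-T_iT_i'$ have norm $O(r^2/\sqrt{k_i})$, and $T_i'F_i(F_i'M_iF_i)^{-1/2}=I+O(s)$. Hence row $j$ of $\frac12\dot G_i(F_i)$ is $(u_j-\bar u_i+O(rs))/(r\sqrt{k_i})$. Stationarity in $y_j$ reads
$$\sum_{i:\,j\in\mathcal N_i}\frac{w_i}{k_i}\big(u_j-\bar u_i+O(rs)\big)=0.$$
By (6) and (19), each of these $\bar u_i$ is within $Cr^{3-\alpha}$ of $\tilde u(z_j)$. Thus
$$\max_j|u_j-\tilde u(z_j)|\le Cr^{3-\alpha},\tag{21}$$
and (19) gives $\max_j|u_j|\le Cr^2$. ∎

### A.4 Proof of Theorem 3

We pass to the limit in the stationarity equation. For related derivations of linear elasticity see Dal Maso et al. (2002) and Schmidt (2009).

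By (19) and (6), every subsequence of $\tilde u/r^2$ has a further subsequence converging, uniformly and weakly in $H^1$, to some $U$. Let $\varphi$ be smooth on $\mathbb R^d$, and regard it also as the array $(\varphi(z_j))$. Then $\nabla_i\varphi=T_i\nabla\varphi(z_i)+O(r)$. Stationarity and (18) give
$$a(u/r^2,\varphi)=\frac1{nr^2}\sum_iw_i\langle T_i'f_i(0),\nabla\varphi(z_i)\rangle+o(1).\tag{22}$$
Split the matrix field $\nabla\varphi$ by a partition of unity at scale $\sqrt r$. Lemma 4 and Cauchy–Schwarz show that the left side tends to $\int_D\omega\langle\operatorname{sym}\nabla U,\operatorname{sym}\nabla\varphi\rangle$.

On the right side, indices within $\kappa r$ of $\partial D$ contribute $O(r)$. For the others, put $\lambda=\varrho(z_i)^2/(d+2)$. Linearizing the square root and using (16),
$$T_i'f_i(0)=(T_i'M_iT_i)^{1/2}-\Sigma_i=\frac1{2\lambda}T_i'(M_i-T_iT_i')T_i+o(r^2).$$

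Let $\mathrm{II}(h)=\sum_{a,b}\phi_{ab}(z_i)h_ah_b$. For $j,l\in\mathcal N_i$, put $h=z_j-z_l$ and $\gamma(t)=\phi(z_l+th)$. Then
$$|x_j-x_l|^2-|h|^2=-\frac12\int_0^1\!\!\int_0^1|\dot\gamma(t)-\dot\gamma(t')|^2\,dt\,dt'=-\frac1{12}|\mathrm{II}(h)|^2+o(r^4).$$
By (9) and regularity, with $\xi,\zeta$ independent and uniform in $B_1$,
$$T_i'(M_i-T_iT_i')T_i=\frac{r^2\varrho^6}{24}\,\mathbb E\big[|\mathrm{II}(\xi-\zeta)|^2\,\xi'\zeta\big]+o(r^2).$$

The moments of $\xi$ are
$$\mathbb E\xi_a\xi_b=\frac{\delta_{ab}}{d+2},\qquad \mathbb E\xi_a\xi_b\xi_c\xi_e=\frac{\delta_{ab}\delta_{ce}+\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc}}{(d+2)(d+4)}.$$
Only the part of $|\mathrm{II}(\xi-\zeta)|^2$ that is odd in each variable contributes. So entry $(a,b)$ of the expectation is
$$-\frac{8}{(d+2)^2(d+4)}\Big(\sum_c\langle\phi_{cc},\phi_{ab}\rangle+2\mathcal K_{ab}\Big).$$
The sum over $c$ equals $\mathcal K_{ab}$ by the Gauss equation
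$$\langle\phi_{ab},\phi_{cc}\rangle-\langle\phi_{ac},\phi_{bc}\rangle=\partial_c\langle\phi_{ab},\phi_c\rangle-\partial_b\langle\phi_{ac},\phi_c\rangle=0,$$
which holds in distributions for $C^2$ maps. Altogether,
$$T_i'f_i(0)=-r^2\lambda\,\frac{\varrho^2}{2(d+4)}\,\mathcal K(z_i)+o(r^2).$$

By (16), the limit of (22) is the Euler–Lagrange equation of (1). Hence $U=u_0+zW+b$, and $u_0$ is continuous. The rigid motion $y\mapsto(y-r^2b)\exp(-r^2W)$ removes $zW+b$ up to $O(r^4)$. With (21), this proves the expansion along the subsequence, and therefore along the whole sequence.

Suppose that $\phi$ is not affine on $D$. Testing the equation with $\varphi(z)=z$ gives
$$\int_D\omega\operatorname{div}u_0=-\frac1{2(d+4)}\int_D\omega\varrho^2\operatorname{tr}\mathcal K<0,$$
so $u_0$ is not of the form $zW+b$. If $\mathrm{err}_2(Y^*)=o(r^2)$ along a subsequence, there are rigid motions $g$ with $(g-\mathrm{id})/r^2-u_0\to0$ in mean square over the sample. The affine maps $(g-\mathrm{id})/r^2$ are then bounded, and their limits have the form $zW+b$. This is a contradiction. ∎

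### A.5 Proof of Theorem 4

By (8) and injectivity of $\phi$, adjacent indices satisfy $|z_i-z_l|\le r/2$. Hence $S(z_i)\subset\mathcal N_i\cap\mathcal N_l$. Any two points of $\bar D$ are joined in $\bar D$ by a path of bounded length. Approximating points spaced $r/8$ apart on this path by sample points shows that the graph is connected, with diameter $O(1/r)$.

Each $\hat T_i$ is an orthogonal transform of $P_i$. So Lemma 2(a) provides $O_i\in O(d)$ with $|\hat T_i-T_iO_i|\le Cr^2$. On a tree edge, the optimal alignment therefore has root-mean-square residual $O(r^3)$ in the units of $z$. By (5), $|O_l-O_i|\le Cr^2$. Sum along the tree and rotate the coordinates of $D$ so that $O_1=I$. This gives
$$\|\hat T-T\|_\infty\le Cr.$$

If $\|\nabla Y-T\|_\infty\le Cr$, then $\frac1n\sum_i\hat T_i'\nabla_iY$ is within $O(r)$ of the positive definite matrix $\frac1n\sum_i\Sigma_i$. Its orthogonal polar factor is thus $I+O(r)$, so a rigid image of $Y$ is feasible. This applies to $Z$ and, under the assumptions of Theorem 2, to $Y^*$. The feasible set is convex, and it is compact by (10).

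Let $h$ be the difference of two feasible points, and take $W$ from (15) for $h$. The symmetry constraint gives $\sum_i\langle\nabla_ih,\hat T_iW\rangle=0$. Therefore
$$c|W|^2\le\frac1n\sum_i\langle T_iW-\nabla_ih,\hat T_iW\rangle\le C|W|\,a(h,h)^{1/2},$$
and so $\|\nabla h\|^2\le Ca(h,h)$. By Lemma 2(c), the second derivative of $\mathcal R$ in direction $h$, at any feasible point, is at least
$$2a(h,h)-C\sqrt r\,\|\nabla h\|^2\ge c\|\nabla h\|^2.$$
This proves strict convexity. Under the assumptions of Theorem 2, the output is consequently the feasible rigid image of $Y^*$.

In general, let $h$ be the output minus the feasible image of $Z$. Since $|\dot G_i(T_iQ)|\le Cr^2$, optimality gives $0\ge-Cr^2\|\nabla h\|+c\|\nabla h\|^2$. Hence $\|\nabla h\|\le Cr^2$, and (10) bounds $\mathrm{err}_2$. ∎

### A.6 Proof of Lemma 1

The construction is standard (cf. Calder and García Trillos, 2022). Fix a small $\tau>0$ and take the Voronoi cells in $D$ of a maximal $\tau r$-separated subset of $\bar D$. They have diameter at most $2\tau r$ and volume at least $c(\tau r)^d$.

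Suppose that $nr^d\ge C_\tau\log n$. By Chernoff's inequality and a union bound, with probability at least $1-n^{-2}$ every cell count is within a factor $1\pm\tau$ of its mean. Divide each cell into parts of equal volume, one for each of its sample points. For small $\tau$ and $r$, uniform continuity of $p$ shows that these parts are the required $V_i$.

On the same event, for $z\in\bar D$ and $t\asymp r$, the ball $B(z,t)$ contains $np(z)|D\cap B(z,t)|(1+O(\tau))$ points. Here $|D\cap B(z,t)|$ lies between $ct^d$ and $|B_1|t^d$, with equality in the upper bound away from the boundary. By (8) and injectivity, ambient distances of order $r$ agree with distances between the $z_i$ up to a factor $1+O(r^2)$. The counting and inclusion conditions follow for both neighborhood rules, on choosing first $\kappa$ large and then $\tau$ small. ∎
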